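# Value Equivalence and the Limits of Reward-Independent Model Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored Markov decision process (MDP) can be solved by building a smaller explicit model and solving that instead. Stochastic bisimulation supplies such a model, and the model can be reused when the reward parameters change. We ask how small a reusable model can be if it need only have the right optimal value at its start state. We allow any system of Bellman equations of bounded arity that is monotone in values and rewards and nonexpansive in values. This covers MDPs and turn-based stochastic games with no bound on horizon or numerical precision. For problems in which an agent freely sets a fixed number of $m$-valued fluents to collect an additive reward, we answer the question for every reward structure, up to polylogarithmic factors. The smallest exact model has size $m^{\tau+1}$, where $\tau\ge1$ is the treewidth of the reward. For rewards drawn from a fixed finite set, we also determine the entire trade-off between size and approximation factor: a game that remembers $w$ fluents at a time has size $O(m^w)$, and any better factor requires size nearly $m^{w+1}$. For an assembly problem solved by a linear program with $2n$ variables, every model accurate within a factor $K$ has size $\exp(\Omega(\sqrt n/(K\log^2 n)))$. The lower bounds are unconditional. They follow from an extension of Razborov's approximation method from circuits to fixed-point equations.

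## 1 Introduction

Planning problems are usually described in terms of state variables, or *fluents*, while the classical solution methods work on explicit lists of states. Model reduction bridges the two by compiling the factored description into a manageable explicit model.

[Givan *et al.*, 2003] base this approach on stochastic bisimulation. They show that the coarsest bisimulation yields a canonical minimal model, and that several structured dynamic programming algorithms implicitly compute related partitions. They also identify a benefit of separating reduction from solution: one reduced model can serve every setting of the reward parameters.

Their model is minimal only relative to the chosen equivalence. Weaker notions rename actions [Ravindran and Barto, 2001], tolerate errors [Dean *et al.*, 1997], or preserve only value predictions [Grimm *et al.*, 2020]. A reduced model need not be a quotient at all. It may introduce chance moves, an adversary, or a far longer horizon than the original problem had. Counting bisimilarity classes says nothing about such models, and neither do results on the hardness of finding a partition [Goldsmith and Sloan, 2000].

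We study the size of the best model when these freedoms are granted. We keep three requirements. The model is built before the rewards are known, it depends monotonically on them, and it is solved by Bellman equations. Section 3 makes these precise. The statements in this introduction assume that each equation has boundedly many arguments, a form that explicit MDPs and turn-based games can always be given at linear cost.

The difficulty lies in the infinite horizon. An acyclic model is a monotone circuit, and circuit lower bounds are proved gate by gate. A cyclic model has no first gate. Unrolling it multiplies its size by its effective horizon, which can be arbitrarily large. Indeed, if backups may expand differences by a factor $1+\varepsilon$, cyclic systems of linear size compute *every* monotone Boolean function (Theorem 5).

We make four contributions. First, we prove a locality theorem for *configuration problems*, in which the agent freely sets a fixed number of $m$-valued fluents. A model of size somewhat below $m^{w+1}$ is misled by any reward that looks attainable on $w$ fluents at a time. Second, we deduce the size of the smallest exact model for every reward structure, up to polylogarithmic factors. Third, for a fixed finite set of reward levels, we determine to the same precision the size needed for every approximation factor. Fourth, we prove exponential lower bounds for assembly problems, one of which is solved by a small linear program. To our knowledge these are the first superpolynomial lower bounds for stochastic games of unrestricted horizon used as monotone computing devices.

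Section 2 gives background and Section 3 defines reduced models. Section 4 states the main results, and Section 5 relates them to existing algorithms. Section 6 examines the hypotheses and discusses earlier work, and Section 7 concludes. The theorems are proved in the appendix.

## 2 Background Material

We write $[m]=\{1,\dots,m\}$ and take logarithms to base two.

### 2.1 Factored Planning Problems

We consider MDPs with fixed dynamics and a vector $r\in\mathbb R_+^P$ of reward parameters. The optimal expected total reward from the start state is $\operatorname{opt}(r)$.

#### 2.1.1 Configuration Problems

There are $k\ge2$ fluents, each with domain $[m]$, where $m\ge2$. A *reward structure* is a nonempty family $\mathcal S$ of nonempty subsets of $[k]$, called *scopes*. There is a parameter $r_S(a)$ for each scope $S$ and each $a\in[m]^S$. An action either sets one fluent to a chosen value, or stops and collects the additive reward of the current state. Thus
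$$\operatorname{opt}(r)=\max_{x\in[m]^k}\ \sum_{S\in\mathcal S}r_S(x|_S).$$
The same definition applies over any finite domain $D$. The *interaction graph* $H$ joins two fluents when they share a scope. Its treewidth is denoted $\tau$.

#### 2.1.2 Assembly Problems

There are $d$ bins of $n$ parts each, and one Boolean fluent per part records whether it is still available. A *tuple* consists of one part from each bin. For each tuple $e$ there is an action which, if those parts are available, consumes them and pays $r_e$. Initially all parts are available.

A *packing* is a set of disjoint tuples, and $\operatorname{opt}(r)$ is the greatest total reward of a packing. The case $d=2$ is maximum-weight bipartite matching.

### 2.2 Local Consistency

Let $r$ be a configuration reward over a domain $D$, and let $\theta=(\theta_S)$ be nonnegative thresholds. Following [Kolaitis and Vardi, 2000], we call $\theta$ *$w$-consistent for $r$* if there is a nonempty family $\mathcal Z$ of partial assignments, each to at most $w$ fluents, such that:

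1. every restriction of a member is a member;
2. a member assigning fewer than $w$ fluents extends within $\mathcal Z$ to any further fluent; and
3. $r_S(z|_S)\ge\theta_S$ whenever $z\in\mathcal Z$ assigns all of $S$.

When $w$ is at least the largest scope size, the *local value* $\operatorname{loc}_w(r)$ is the maximum of $\sum_S\theta_S$ over $w$-consistent $\theta$. The restrictions of an optimal assignment show that $\operatorname{loc}_w(r)\ge\operatorname{opt}(r)$. In a maximizing $\theta$, each $\theta_S$ is a value taken by $r_S$.

## 3 Equivalence Notions for Reduced Models

### 3.1 Notions That Are Too Weak

Some requirement is needed to make the size question meaningful. A model chosen after $r$ is known can have one state paying $\operatorname{opt}(r)$. So can a model whose rewards are arbitrary functions of the whole vector $r$. Counting only states is also inadequate, since one state may have an action for every plan. We therefore fix the model in advance and count its whole description.

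### 3.2 Bellman Systems

**Definition 1:** A *Bellman system* consists of a finite set $Q$ of states, a start state $s_0$, and equations
$$v(s)=F_s(v,r)\qquad(s\in Q),$$
where the functions $F_s:\mathbb R_+^Q\times\mathbb R_+^P\to\mathbb R_+$ satisfy the following.

- **(B1)** $F_s$ is nondecreasing in every argument.
- **(B2)** $F_s(v+c\mathbf 1,r)\le F_s(v,r)+c$ for all $c\ge0$.
- **(B3)** For every $r$, the equations have a solution.

The *size* is $N=|Q|$. The system has *degree* $b$ if each $F_s$ depends on, or *reads*, at most $b$ coordinates of $(v,r)$.

Conditions (B1) and (B2) are the conditions of [Blackwell, 1965], with a discount factor of one permitted and with monotonicity extended to the parameters. The functions $F_s$ need not be convex or computable.

A vector $u\ge0$ is a *supersolution for $r$* if $u\ge F(u,r)$. Let $v_r$ be the pointwise infimum of all supersolutions. By (B1), $v_r$ is a supersolution, and then so is $F(v_r,r)$. Hence $v_r$ is the least solution. The *value* of the system is $V(r)=v_r(s_0)$.

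An explicit discounted MDP whose rewards are nonnegative linear combinations of the parameters gives a Bellman system of degree two. We break each maximum and expectation into binary steps and add the reward terms one at a time. The size is linear in the number of nonzero transition probabilities and reward coefficients.

The same construction applies to turn-based stochastic games, to undiscounted models with finite values, and to soft-max and exponential-utility backups. A robust backup over at most $b$ successors, with any uncertainty set, is one equation of degree $b$.

### 3.3 Value Equivalence

**Definition 2:** A Bellman system has *distortion* $K$ on a class of rewards if
$$\operatorname{opt}(r)\le V(r)\le K\operatorname{opt}(r)$$
for every $r$ in the class. It is *exact* on the class if $K=1$.

No correspondence between states, actions or policies is required. A lower bound under Definition 2 therefore applies to every reduction that produces a Bellman system and preserves the optimal start value, whatever equivalence justifies it.

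## 4 Minimal Models under Value Equivalence

### 4.1 Small Models Are Local

We compare two kinds of configuration reward over $[m]$.

For thresholds $\theta$ and $x\in[m]^k$, the *planted reward* $\theta^x$ gives the value $\theta_S$ to the parameter $(S,x|_S)$ and zero to all other parameters. Its optimum is $\sum_S\theta_S$.

For a reward $r$ over $D$ and a map $y:[k]\times[m]\to D$, the *relabeled reward* is
$$r^y_S(a)=r_S\big((y(i,a_i))_{i\in S}\big).$$
Its optimum is at most $\operatorname{opt}(r)$.

**Theorem 1:** Let $1\le w\le k$, let $r$ be a configuration reward over a domain of size $q$, and let $\theta$ be $w$-consistent for $r$. Put
$$\Lambda=\big(2^{17}kwq\log^2(kmq)\big)^w .$$
If a Bellman system for the domain $[m]$ has degree $b$ and size $N<m^{w+1}/\Lambda^{b+1}$, then there are $x$ and $y$ with $V(\theta^x)\le V(r^y)$.

The horizon does not appear in this bound, because the proof never iterates the equations. Instead it builds one supersolution for $\theta^x$ out of the solutions for many rewards $r^y$.

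By (B2), each such solution remains a supersolution after we add a constant $\psi(y)$, which we regard as a price. We choose the prices so that, at every state, many maps $y$ tie for the cheapest value. These ties imply that each state is sensitive to only a few partial assignments. For most $x$, each equation then involves at most $w$ of the fluents of $x$. Local consistency supplies a relabeled reward that is at least as good as $\theta^x$ on those fluents.

### 4.2 Exact Models

**Theorem 2:** Fix a reward structure of treewidth $\tau\ge1$ and a degree $b\ge2$.

(a) There is an explicit MDP of size $O(m^{\tau+1})$ that is exact on all nonnegative rewards.

(b) Every Bellman system of degree $b$ that is exact on 0/1 rewards has size
$$\Omega\!\left(\frac{m^{\tau+1}}{(\log m)^{2\tau(b+1)}}\right).$$

Part (a) is variable elimination [Bertelè and Brioschi, 1972] written as an MDP. By part (b), adversaries, nonlinear backups and unbounded horizons together do not improve its exponent for any reward structure.

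### 4.3 Approximate Models

Fix a finite set $\Theta\subset\mathbb R_+$ of reward levels containing zero and some positive number. For $w$ between the largest scope size and $k$, let
$$K_w=\max\ \frac{\operatorname{loc}_w(r)}{\operatorname{opt}(r)},$$
where $r$ ranges over nonzero $\Theta$-valued rewards on all finite domains. Only finitely many ratios are possible, so the maximum is attained.

**Theorem 3:** Fix $\mathcal S$, $\Theta$ and $w$ as above, and a degree $b\ge2$.

(a) There is a Bellman system of degree two and size $O(m^w)$ with distortion $K_w$ on $\Theta$-valued rewards.

(b) Every Bellman system of degree $b$ with distortion less than $K_w$ on these rewards has size $\Omega\big(m^{w+1}/(\log m)^{2w(b+1)}\big)$.

The optimal trade-off is therefore a staircase. For large $m$, raising the size budget from $O(m^w)$ to $m^{w+0.99}$ does not improve the worst-case factor at all.

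The model in part (a) is built from games whose positions record the values of at most $w$ fluents. An adversary decides which fluent to forget or to ask about, and the agent supplies the requested values.

### 4.4 Easy Problems without Small Models

Configuration problems are NP-hard when the reward structure is part of the input. The next result shows that model reduction can also fail on problems that are easy to solve.

**Theorem 4:** Fix $d\ge2$, and consider assembly with $n\ge4$ parts per bin.

(a) There is a constant $c_d>0$ such that every Bellman system of size $N\ge2$, degree $b\ge1$ and distortion $K$ on 0/1 rewards satisfies
$$b\,K\log N\ \ge\ c_d\,\frac{n^{1-1/d}}{\log^2 n}.$$

(b) There is an MDP of polynomial size with distortion $O(n^{1-1/d})$ on all nonnegative rewards. For each $j\in[n]$ there is also one of size $n^{O(j)}$ with distortion $n/j$.

At bounded degree and polynomial size, the best distortion is thus $n^{1-1/d}$ up to polylogarithmic factors. The second model in part (b) simply lists all plans of at most $j$ steps. At every size, its distortion is within a factor $O(n^{1/d}\log^3 n)$ of the best possible at bounded degree.

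## 5 Existing Algorithms

### 5.1 State Aggregation

Suppose the reward partition of a factored MDP is fixed and its labels are the parameters. The quotient by any bisimulation refining that partition is an exact Bellman system [Givan *et al.*, 2003, Theorem 7]. Our bounds therefore apply to the reusable models produced by each of the splitting operations in that paper. They also apply to soft aggregation with fixed weights, and to bounded-parameter models whose actions have boundedly many successors.

Quotients can be far from optimal. In a configuration problem where every fluent lies in a scope, generic rewards distinguish all $m^k$ assignments. Yet if the interaction graph is a tree, Theorem 2 gives an exact model of size $O(m^2)$. That model uses a chance move to choose among independent subproblems, although the original problem is deterministic.

### 5.2 Linear Value Functions

An alternative to aggregation is to represent the value function as a weighted sum of features [Koller and Parr, 2000]. For assembly with $d=2$, give each part $i$ a weight $u_i\ge0$, and value a state by the total weight of its available parts. The Bellman inequalities become $u_i+u_j\ge r_{ij}$. By duality for bipartite matching, the least feasible start value is exactly $\operatorname{opt}(r)$.

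This linear program has $2n$ variables and $n^2$ Bellman constraints. By Theorem 4, a Bellman system of bounded degree needs size $\exp(\Omega(\sqrt n/\log^2n))$ to come within any constant factor of its optimum. So linear programming has no polynomial-size reduction to stochastic games in which the transitions are fixed and the data enter as nonnegative linear rewards.

## 6 Extensions and Related Work

### 6.1 Expansive Backups

Condition (B2) cannot be relaxed even slightly.

**Theorem 5:** Let $0<\varepsilon\le1$, and replace the final $c$ in (B2) by $(1+\varepsilon)c$. Then every monotone Boolean function of the parameters is computed on 0/1 inputs by a system of degree two and size $O(|P|)$.

With pairwise scopes, such a system of size $O(m^2)$ decides whether all scopes can be rewarded at once, whatever the treewidth. Theorem 1 therefore fails for these systems. In particular, it cannot be obtained from an argument that uses monotonicity alone.

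### 6.2 Signed Reward Coefficients

Consider a discounted MDP with rewards $\sum_e\lambda_e(s,a)r_e$, where the coefficients may be negative. Suppose it also gives the correct start value, zero, when one parameter equals $-1$ and the others vanish. Let $h_e$ be its optimal value function for that input. The Bellman inequalities give
$$\lambda_e(s,a)+h_e(s)-\gamma\sum_{s'}T(s,a,s')h_e(s')\ \ge\ 0.$$
Using these numbers as the new coefficients is a potential-based shaping [Ng *et al.*, 1999]. It changes the start value by $\sum_er_eh_e(s_0)=0$.

Theorem 4(a) therefore extends to these MDPs, with $N$ multiplied by $O(|P|)$ to allow for the new coefficients. [Hertrich and Loho, 2024] use a similar transformation for input-convex networks.

### 6.3 Other Related Work

An MDP with linear rewards is a linear program, so extension-complexity bounds [Fiorini *et al.*, 2015] apply to it. Those bounds do not cover games, and they cannot give Theorem 4 for $d=2$.

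Acyclic dynamic programs have been studied as tropical circuits, both exact [Jerrum and Snir, 1982] and approximate [Jukna and Seiwert, 2020]. [Hertrich and Stargalla, 2026] allow multiplication by positive constants and prove an exponential bound for exact bipartite matching. [Komarath *et al.*, 2022] obtain the exponent $\tau+1$ for monotone arithmetic circuits. These models have neither cycles nor an adversary.

Our combinatorial arguments descend from the approximation method of [Razborov, 1985]. We use the counting of unions from [Alon and Boppana, 1987] and the robust sunflowers of [Rossman, 2014] and [Alweiss *et al.*, 2021]. Lower bounds for acyclic circuits with arbitrary monotone real gates go back to [Pudlák, 1997].

The closest relatives of Theorem 1 are the lifting theorems for acyclic circuits [Garg *et al.*, 2020][Lovett *et al.*, 2022][de Rezende and Vinyals, 2025], from which we take the pairing of planted and relabeled inputs. The parity construction for Theorem 2 follows [Atserias *et al.*, 2007].

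For matching, [Cavalar *et al.*, 2025] prove that monotone Boolean circuits need size $2^{n^{1/3-o(1)}}$. Bounds with exponent $1/2$, and versions with a gap, have since been used in [Kardeş, 2026] and [Andrades, 2026]. Our Lemma 1.3 combines the coloring idea of Cavalar *et al.* with the fragmentation argument of [Park and Pham, 2024]. Stronger forms are known for $d=1$, and we claim no priority for $d=2$.

The new ingredients are Lemmas 1.1 and 1.2, which replace induction over gates. The prices in Lemma 1.1 are dual variables of a transportation problem, as in assignment markets [Shapley and Shubik, 1971].

## 7 Conclusion

For configuration problems, the smallest reusable Bellman system of bounded degree can be identified without first choosing an equivalence on states. Up to polylogarithmic factors, variable elimination gives the smallest exact model. For finitely many reward levels, games on a few fluents give the best approximate ones. For assembly problems, even rough approximation needs exponentially large models.

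These results concern optimal values and models fixed before the rewards. They do not restrict algorithms that adapt their structure to the rewards, or that return only a policy. The optimal exponent under general factored dynamics remains open.

## Appendix

**Lemma 1.1:** Let $\mu$ be a positive measure on a finite set $\Omega$. For $j\in[J]$, let $f_j:\Omega\to\mathbb R$, and let $A_j\subseteq\Omega$ have measure at least $\rho>0$. There is $\psi:\Omega\to\mathbb R_+$ such that, for every $j$, the minimizers of $f_j+\psi$ on $A_j$ have measure at least $\eta=\rho/J$.

**Proof:** Over $\psi\ge0$, maximize
$$\eta\sum_{j}\min_{\omega\in A_j}\big(f_j(\omega)+\psi(\omega)\big)-\sum_\omega\mu(\omega)\psi(\omega).$$
Since $\min_{A_j}\psi\le\rho^{-1}\sum_\omega\mu(\omega)\psi(\omega)$, the objective is at most $\eta\sum_j\max f_j$. The problem is thus a feasible, bounded linear program, and it has an optimum $\psi$.

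Let $Y$ be the set of minimizers for some index $j$, and raise $\psi$ on $Y$ by a sufficiently small $\epsilon>0$. The $j$th minimum rises by $\epsilon$, no other minimum falls, and the subtracted term rises by $\epsilon\mu(Y)$. Optimality gives $\mu(Y)\ge\eta$. ■

The next lemma uses the following notation. Fix a Bellman system, a finite family of rewards $(r^\omega)_{\omega\in\Omega}$, and a function $\psi:\Omega\to\mathbb R$. Write $v_\omega$ for the least solution at $r^\omega$. Adjoin a symbol $\bot$ with $v_\omega(\bot)=0$, and put $Q^+=Q\cup\{\bot\}$.

Let $\mathcal K$ be a nonempty finite family of sets that is closed under taking subsets. To each $\alpha\in\mathcal K$ attach a nonempty $\Omega_\alpha\subseteq\Omega$, in such a way that $\beta\subseteq\alpha$ implies $\Omega_\alpha\subseteq\Omega_\beta$. For $s\in Q^+$ define
$$G_\alpha(s)=\min_{\omega\in\Omega_\alpha}\big(v_\omega(s)+\psi(\omega)\big).$$
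Call $\alpha$ *critical for $s$* if $G_\beta(s)<G_\alpha(s)$ for every proper subset $\beta$ of $\alpha$. For $s\in Q$, let $\operatorname{In}(s)$ consist of $\bot$ and the states read by $F_s$.

**Lemma 1.2:** Let $X$ be a set and $r^*$ a reward. Suppose that for every $s\in Q$, and every choice of a critical set contained in $X$ for each member of $\operatorname{In}(s)$, there is $\alpha\in\mathcal K$ such that:

1. $\alpha$ contains the chosen sets and is contained in $X$; and
2. for all $\omega\in\Omega_\alpha$, we have $r^\omega\ge r^*$ on the parameters read by $F_s$.

Then $V(r^*)\le V(r^\omega)$ for some $\omega\in\Omega$.

**Proof:** For $s\in Q^+$, let $\Phi(s)$ be the maximum of $G_\alpha(s)$ over all $\alpha\in\mathcal K$ contained in $X$. Let $\alpha_s$ be an inclusion-minimal maximizer. It is critical for $s$. Put $\varphi(s)=\Phi(s)-\Phi(\bot)$, which is nonnegative because $G_\alpha(s)\ge G_\alpha(\bot)$ for every $\alpha$.

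We show that $\varphi$ is a supersolution for $r^*$. Fix $s\in Q$, and apply the hypothesis to the sets $\alpha_{s'}$, $s'\in\operatorname{In}(s)$, obtaining $\alpha$. Let $\omega\in\Omega_\alpha$ attain $G_\alpha(s)$, and put $c=\psi(\omega)-\Phi(\bot)$.

For each $s'\in\operatorname{In}(s)$ we have $\omega\in\Omega_{\alpha_{s'}}$, and hence $v_\omega(s')+c\ge\varphi(s')$. The case $s'=\bot$ shows that $c\ge0$. Therefore
$$\varphi(s)\ \ge\ v_\omega(s)+c\ =\ F_s(v_\omega,r^\omega)+c\ \ge\ F_s(v_\omega+c\mathbf 1,r^\omega)\ \ge\ F_s(\varphi,r^*).$$
The three inequalities use $\Phi(s)\ge G_\alpha(s)$, then (B2), then (B1) on the coordinates that $F_s$ reads. It follows that $V(r^*)\le\varphi(s_0)$.

Finally, let $\omega$ minimize $\psi$ on $\Omega_{\alpha_{s_0}}$. Then
$$\Phi(s_0)\le v_\omega(s_0)+\psi(\omega)=V(r^\omega)+G_{\alpha_{s_0}}(\bot)\le V(r^\omega)+\Phi(\bot),$$
so $\varphi(s_0)\le V(r^\omega)$. ■

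The next two statements use the parts, tuples and packings of Section 2.1.2, with $d\ge1$ and $n\ge4$. When $d=1$, a packing is any set of parts. A *$p$-random* set contains each part independently with probability $p$. A nonempty family $\mathcal L$ of packings is *$\kappa$-spread* if every packing $T$ is contained in at most $\kappa^{-|T|}|\mathcal L|$ members.

**Lemma 1.3:** Let $L\ge1$ be an integer, let $t\ge L$, and suppose
$$2^{13}d^2\,t\,\kappa^{-1/d}\log n\ \le\ p\ \le\ 1. \tag{1}$$
Let $\mathcal L$ be a $\kappa$-spread family of packings with at most $L$ tuples each. With probability at least $1-L2^{-t}$, a $p$-random set meets every tuple of some member of $\mathcal L$.

**Proof:** Put $\delta=1/(d\log n)\le1/2$. Write $T-W$ for the set of tuples of $T$ that miss $W$. Given a family $\mathcal F$ of packings, call a member $T$ of size $j\ge1$ *stuck for $W$* if no $T'\in\mathcal F$ of size $j$ satisfies
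$$T'-W\subseteq T\quad\text{and}\quad|T'-W|<(1-\delta)j .$$
A member that is stuck for $W$ is stuck for every subset of $W$.

*One round.* We claim that, for a $\sigma$-random $W$, the expected number of stuck members of size $j$ is at most
$$\big(12\,j^{d-1}/\sigma^d\big)^j. \tag{2}$$
Independently give each part one of $j$ colors, each with probability $\sigma/j$, and leave it uncolored otherwise. Call a member of size $j$ *rainbow* if its tuples are monochromatic and have distinct colors. This has probability
$$j!\,(\sigma/j)^{dj}\ge\big(\sigma^d/(3j^{d-1})\big)^j.$$
Call a rainbow member *isolated* if it shares at least $(1-\delta)j$ tuples with every rainbow member.

Let $W_T$ be the set of colored parts not used by $T$. If $T$ and $T'$ are both rainbow, a tuple of $T'$ that misses $W_T$ consists of equally colored parts of $T$, so it is a tuple of $T$. Thus $T'-W_T=T\cap T'$. It follows that a rainbow $T$ that is stuck for $W_T$ is isolated.

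The set $W_T$ is independent of whether $T$ is rainbow, and it is distributed as $W$ with the parts of $T$ removed. Hence
$$\Pr(T\text{ stuck for }W)\,\Pr(T\text{ rainbow})\le\Pr(T\text{ isolated}).$$
In any coloring, all isolated members arise from one fixed rainbow member by keeping a subset of its tuples and adding at most $\delta j$ others. There are at most $2^jn^{d\delta j}=4^j$ of them. Summing over $T$ proves (2).

*Iteration.* Give each packing $T$ the weight $\kappa^{-|T|}$. Start with $\mathcal F=\mathcal L$, $W=\varnothing$ and $\ell=L$. We will shrink or discard members of $\mathcal F$ while maintaining three properties:

- Members of $\mathcal F$ have at most $\ell$ tuples.
- Every member of $\mathcal L$ contains a member of $\mathcal F$ or a discarded packing.
- Every member of $\mathcal F$ contains $M-W$ for some $M\in\mathcal L$.

While $\ell\ge1$, put $\sigma=(2^{12}\ell^{d-1}/\kappa)^{1/d}$, which is at most one by (1). Call a member *large* if its size exceeds $(1-\delta)\ell$. By (2), the large members that are stuck for a $\sigma$-random set have expected total weight at most
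$$\sum_{j>\ell/2}256^{-j}\le8^{-\ell}.$$
Their weight therefore exceeds $4^{-\ell}$ with probability at most $2^{-\ell}$.

Let $W'$ be the union of $\lceil t/\ell\rceil$ fresh independent $\sigma$-random sets. Except with probability $2^{-t}$, the large members stuck for $W'$ have weight at most $4^{-\ell}$. Discard them. Replace each other large member $T$ by a set $T'-W'$ witnessing that it is not stuck. Add $W'$ to $W$, and replace $\ell$ by $\lfloor(1-\delta)\ell\rfloor$. All three properties are preserved.

There are at most $L$ rounds. With probability at least $1-L2^{-t}$, the total discarded weight is at most $\sum_{\ell\ge1}4^{-\ell}<1$. Since $\mathcal L$ is $\kappa$-spread, some member then contains no discarded packing. Thus $\mathcal F=\{\varnothing\}$ at the end, and $M-W=\varnothing$ for some $M\in\mathcal L$.

The values of $\ell$ are deterministic. So the final $W$ contains each part independently, with probability at most
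$$\sum_{\text{rounds}}\frac{2t}{\ell}\,\sigma\ \le\ 2^{13}t\kappa^{-1/d}\sum_{\text{rounds}}\ell^{-1/d}\ \le\ \frac{2^{13}t\kappa^{-1/d}}{1-(1-\delta)^{1/d}}\ \le\ 2^{13}t\kappa^{-1/d}\,\frac d\delta\ \le\ p.$$
Enlarging $W$ preserves the conclusion. ■

**Corollary 1.4:** Take the parameters of Lemma 1.3. Let $\mathcal M$ be a family of more than $\kappa^\ell$ packings, each of size $\ell\le L$. There is a proper subset $\beta$ of some member such that, with probability at least $1-L2^{-t}$, a $p$-random set meets every tuple of $\alpha\setminus\beta$ for some $\alpha\in\mathcal M$ containing $\beta$.

**Proof:** Choose a maximal $\beta$ that is contained in more than $\kappa^{\ell-|\beta|}$ members. The empty set qualifies and no set of size $\ell$ does, so $\beta$ exists and $|\beta|<\ell$. By maximality, $\{\alpha\setminus\beta:\beta\subseteq\alpha\in\mathcal M\}$ is $\kappa$-spread. Apply Lemma 1.3. ■

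**Proof of Theorem 1:** Let $D$ be the domain of $r$, and let $\mathcal Z$ witness $w$-consistency. Regard partial assignments over $[m]$ as subsets of $U=[k]\times[m]$, and let $\mathcal K$ consist of those of size at most $w$. Let $\Omega$ be the set of all maps $y:U\to D$, with the uniform probability measure and the rewards $r^y$.

For $\alpha\in\mathcal K$, let $y(\alpha)$ be the partial assignment over $D$ that gives fluent $i$ the value $y(i,a)$ for each $(i,a)\in\alpha$. Define
$$\Omega_\alpha=\{y:y(\alpha)\in\mathcal Z\}.$$
By the first two consistency conditions, these sets are nonempty and shrink as $\alpha$ grows.

*Choosing prices.* Apply Lemma 1.1 with one index for each triple $(s,\alpha,z)$, where $s\in Q^+$, $\alpha\in\mathcal K$, and $z\in\mathcal Z$ assigns the same fluents as $\alpha$. The function for this index is $y\mapsto v_y(s)$. The set is $\{y:y(\alpha)=z\}$, which has measure at least $q^{-w}$.

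There are at most $m^{w+1}(kmq+1)^w$ triples. Put $\lambda=\log(kmq)$. We obtain prices $\psi$ for which every set of minimizers has measure at least $2^{-5w\lambda}$.

*Counting critical sets.* Put $t=6w\lambda$ and $\kappa=2^{16}wq\lambda^2$. Condition (1) holds with $d=1$, $n=km$, $L=w$ and $p=1/q$.

Fix $s\in Q^+$ and a set $I$ of at most $w$ fluents. Suppose that more than $\kappa^{|I|}$ assignments to $I$ are critical for $s$, and take $\beta$ from Corollary 1.4. Choose $z\in\mathcal Z$ such that $G_\beta(s)$ is attained on $\{y:y(\beta)=z\}$. Let $Y$ be the set of minimizers for the triple $(s,\beta,z)$. Extend $z$ to a member $z'\in\mathcal Z$ that assigns exactly $I$.

For uniform $y$, the pairs $(i,a)\in I\times[m]$ with $y(i,a)=z'_i$ form a $(1/q)$-random subset of $I\times[m]$. The failure probability in Corollary 1.4 is at most $w2^{-t}<2^{-5w\lambda}$, which is at most the measure of $Y$. So there are $y\in Y$ and a critical assignment $\alpha\supsetneq\beta$ to $I$ such that $y(\alpha\setminus\beta)$ agrees with $z'$.

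Since also $y(\beta)=z$, we have $y(\alpha)=z'$, and so $y\in\Omega_\alpha$. Consequently
$$G_\alpha(s)\le v_y(s)+\psi(y)=G_\beta(s),$$
contradicting criticality. Summing over $I$, each $s\in Q^+$ has at most $(k\kappa+1)^w\le\Lambda$ critical sets.

*Choosing $x$.* For each $s\in Q$, form all unions consisting of one critical set for each member of $\operatorname{In}(s)$, together with the assignments $a$ of some of the parameters $(S,a)$ read by $F_s$. There are at most $\Lambda^{b+1}$ such unions for each $s$.

A union with more than $w$ elements lies in a uniformly random $x\in[m]^k$ with probability at most $m^{-(w+1)}$. Since $N\Lambda^{b+1}<m^{w+1}$, some $x$ contains no such union. Fix this $x$.

We check the hypothesis of Lemma 1.2 for $X=x$ and $r^*=\theta^x$. Given $s$ and critical sets contained in $x$, let $\alpha$ be their union together with $x|_S$ for every parameter $(S,x|_S)$ read by $F_s$. Then $\alpha\subseteq x$, so $|\alpha|\le w$ by the choice of $x$, and $\alpha\in\mathcal K$.

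For $y\in\Omega_\alpha$, the third consistency condition gives $r^y_S(x|_S)\ge\theta_S$ on these parameters. On the other parameters read by $F_s$, the reward $\theta^x$ is zero. Lemma 1.2 now gives the theorem. ■

**Proof of Theorem 2:** (a) An elimination ordering of width $\tau$ gives a rooted forest on the fluents and, for each fluent $u$, a set $B(u)$ of at most $\tau$ proper ancestors. These satisfy $B(u')\subseteq B(u)\cup\{u\}$ for each child $u'$ of $u$, and every scope lies in some $B(u)\cup\{u\}$. Assign each scope to one such $u$.

For $a\in[m]^{B(u)}$, let $E_u(a)$ be the maximum, over values of $u$, of the rewards assigned to $u$ plus the corresponding values $E_{u'}$ of its children. By the correctness of variable elimination, the values at the roots sum to $\operatorname{opt}(r)$.

Fix any discount factor $\gamma\in(0,1)$, and give the roots depth one. The MDP has a start state, a sink with zero reward, and the states $(u,a)$. An action at $(u,a)$ chooses a value for $u$ and pays the assigned rewards multiplied by $(k/\gamma)^{\operatorname{depth}(u)}$. It moves to the induced state of each child with probability $1/k$, and to the sink otherwise. The start state moves to the roots in the same way.

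By induction, $(u,a)$ has value $(k/\gamma)^{\operatorname{depth}(u)}E_u(a)$. The start value is therefore $\operatorname{opt}(r)$, and the size is $O(m^{\tau+1})$.

(b) We use the following theorem of [Seymour and Thomas, 1993]. A graph of treewidth $\tau$ has a family of connected vertex sets, any two of which intersect or are joined by an edge, such that no set of at most $\tau$ vertices meets them all.

For $|I|\le\tau$, the members of this family that avoid $I$ all lie in one component $C(I)$ of $H-I$. Moreover, $I\subseteq I'$ implies $C(I')\subseteq C(I)$. Since $\tau\ge1$, the component $C(\varnothing)$ has at least two vertices. Choose a vertex $u_0$ in it.

Let $D_u$ be the set of 0/1 labelings of the edges at $u$ whose sum is odd if $u=u_0$ and even otherwise. These sets are nonempty. Let $r_S$ equal one if every two fluents in $S$ give their common edge the same label, and zero otherwise. If every scope paid one, summing the parities over all fluents would count each edge twice and yet give an odd number. Hence $\operatorname{opt}(r)<|\mathcal S|$.

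Call a vertex *defective* for a labeling of all edges of $H$ if its parity is wrong. Let $\mathcal Z$ contain an assignment to $I$, where $|I|\le\tau$, if it is induced by a labeling that has exactly one defective vertex and that vertex lies in $C(I)$.

The zero labeling shows that $\mathcal Z$ contains the empty assignment. The family is closed under restriction, and its members earn one on every scope they assign. To extend a member from $I$ to $I'$, flip the labels along a path in $C(I)$ from the defective vertex to $C(I')$. This moves the defect and changes no edge at $I$. Thus $\theta=\mathbf 1$ is $\tau$-consistent.

To obtain a common domain, map a set of size $2^k$ onto each $D_u$ and pull back $r$ and $\mathcal Z$. An exact system has $V(\theta^x)=|\mathcal S|>V(r^y)$ for all $x$ and $y$. Theorem 1 with $w=\tau$ gives the bound. ■

**Proof of Theorem 3:** (a) Fix $\theta\in\Theta^{\mathcal S}$. For each assignment $z$ to at most $w$ fluents, introduce the equation
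$$u(z)=\min\Big\{\operatorname{ok}(z),\ \tfrac12+\tfrac12\,g(z)\Big\}.$$
Here $\operatorname{ok}(z)$ is one if $z$ meets the thresholds of all scopes it assigns, and zero otherwise. The term $g(z)$ is the minimum of the following quantities:

- $u(z')$, for each $z'$ obtained by deleting one fluent from $z$;
- $\max_a u(z\cup\{(i,a)\})$, for each unassigned fluent $i$, provided $|z|<w$.

These equations form a contraction, so they have a unique solution, and it is at most one. The set $\{z:u(z)=1\}$ satisfies the three consistency conditions. Conversely, iteration from the all-ones vector keeps $u=1$ on any family satisfying them. So $\theta$ is $w$-consistent exactly when $u(\varnothing)=1$.

There are finitely many $\Theta$-valued rewards over $[m]$. We may therefore choose $B>0$ such that $B(1-u(\varnothing))\ge\sum_S\theta_S$ for each of them with $u(\varnothing)<1$. Rewrite the equations in the variables $Bu(z)$, which preserves (B1) and (B2). The quantity
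$$\max\Big\{0,\ Bu(\varnothing)-B+\sum_S\theta_S\Big\}$$
equals $\sum_S\theta_S$ if $\theta$ is consistent, and zero otherwise. Its maximum over $\theta\in\Theta^{\mathcal S}$ is $\operatorname{loc}_w(r)$. Breaking all minima and maxima into binary steps gives size $O(m^w)$.

(b) Choose $r$ attaining $K_w$, and $\theta\in\Theta^{\mathcal S}$ attaining $\operatorname{loc}_w(r)$. Neither depends on $m$. If a system of distortion $K$ is smaller than the bound in Theorem 1, then for some $x$ and $y$,
$$\operatorname{loc}_w(r)=\operatorname{opt}(\theta^x)\le V(\theta^x)\le V(r^y)\le K\operatorname{opt}(r).$$
Hence $K\ge K_w$. ■

**Proof of Theorem 4:** (a) Put
$$h=\lceil\log(N+1)\rceil,\qquad L=(b+1)h,\qquad t=3dL\log n,$$
$$\kappa=\tfrac12(n/3)^{d-1},\qquad p=2^{17}d^3L\,n^{1/d-1}\log^2n .$$
Since $L\le4b\log N$, it suffices to prove $pK\ge1/(3d)$. This is immediate if $p\ge1$, so assume $p<1$. Condition (1) holds because $\kappa^{-1/d}\le3n^{1/d-1}$.

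Let $\Omega$ consist of the sets $W$ of at most $2dpn+L$ parts. Give each the probability it has as a $p$-random set, without renormalizing. Let $r^W$ pay one on the tuples meeting $W$ and zero on the others. Then $\operatorname{opt}(r^W)\le|W|$.

Let $\mathcal K$ consist of the packings with at most $L$ tuples, and let $\Omega_\alpha$ contain those $W\in\Omega$ that meet every tuple of $\alpha$. To bound its measure, require one specified part of each tuple to lie in $W$, and apply Markov's inequality to the remaining parts. This shows that $\Omega_\alpha$ has measure at least $p^L/2\ge n^{-L}/2$.

Apply Lemma 1.1 to the functions $W\mapsto v_W(s)$ on the sets $\Omega_\alpha$, for all $s\in Q^+$ and $\alpha\in\mathcal K$. The resulting bound $\eta$ satisfies
$$L/\eta\ \le\ 2L\,n^L(N+1)(n^d+1)^L\ \le\ n^{(d+3)L}\ <\ 2^t .$$

Suppose some $s\in Q^+$ has more than $\kappa^\ell$ critical sets of size $\ell$, and take $\beta$ from Corollary 1.4. Since $L2^{-t}<\eta$, some $W$ attaining $G_\beta(s)$ lies in $\Omega_\alpha$ for a critical $\alpha\supsetneq\beta$. Then $G_\alpha(s)\le G_\beta(s)$, a contradiction.

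Now let $X$ be a uniformly random packing of $n$ tuples. It contains a given packing of size $\ell$ with probability
$$\big((n-\ell)!/n!\big)^{d-1}\le(3/n)^{(d-1)\ell}=(2\kappa)^{-\ell}.$$
Summed over $s\in Q^+$, the expected number of critical sets in $X$ with more than $h$ tuples is less than $(N+1)2^{-h}\le1$. Fix an $X$ containing none, and let $r^*$ be its indicator vector.

In Lemma 1.2, take $\alpha$ to be the union of the chosen critical sets and the tuples of $X$ read by $F_s$. It has at most $(b+1)h=L$ tuples, and both conditions of the lemma hold. So for some $W\in\Omega$,
$$n\le V(r^*)\le V(r^W)\le K(2dpn+L)\le3dpnK,$$
as required.

(b) Let $g$ be the least power of two that is at least $(2n)^{1/d}$. Take a $2d$-wise independent family of uniform colorings of the parts with $g$ colors. Polynomials of degree below $2d$ over a field of characteristic two give such a family of polynomial size.

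In the model, chance picks a coloring and a color. The agent may then pick one tuple $e$ whose parts all have that color, and receives $2g^dr_e$. Thus $V(r)$ is $2g^{d-1}$ times the expected sum, over the colors, of the best reward in each color.

Tuples of different colors are disjoint, so $V(r)\le2g^{d-1}\operatorname{opt}(r)$. Conversely, each tuple of an optimal packing is monochromatic with probability $g^{1-d}$. Given this, another tuple of the packing has the same color with probability at most $ng^{-d}\le1/2$. Hence $V(r)\ge\operatorname{opt}(r)$.

For the second model, use one action for each packing of at most $j$ tuples, paying $n/j$ times its reward. The best $j$ tuples of an optimal packing carry at least a fraction $j/n$ of its reward, so the distortion is $n/j$. ■

**Proof of Theorem 5:** Constant functions are immediate. For a nonconstant monotone $f$, identify inputs with subsets of $P$, and list the inputs on which $f$ vanishes as $Z_0,\dots,Z_{J-1}$.

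For each parameter $e$, define a function $\beta_e$ on $\mathbb R_+$ as follows. At an integer $j<J$, it is zero if $e\in Z_j$ and one otherwise. It is one at the half-integers below $J$, zero from $J$ onward, and linear in between. Consider the equations
$$u_e=u+\tfrac\varepsilon2\min\{r_e,1\}\,\beta_e(u),\qquad u=\max_e u_e.$$
The slope of $u_e$ in $u$ lies between $1-\varepsilon$ and $1+\varepsilon$, so (B1) and the weakened (B2) hold. Taking $u=J$ gives (B3).

For a nonempty input $R$, the solutions with $u<J$ are exactly the integers $j$ with $R\subseteq Z_j$. For the empty input, the least solution is zero. So the least solution is $J$ when $f(R)=1$, and at most $J-1$ otherwise. The output $\max\{0,u-J+1\}$ therefore equals $f(R)$. Breaking the maximum over $e$ into binary steps gives degree two and size $O(|P|)$. ■
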